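\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}
\newtheorem{theorem}{Theorem}

\title{Optimal and Dimension-Free Certificates for\\ Convergence Rates of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A numerically computed Lyapunov function bounds the convergence of a Markov chain only after its drift inequality has been verified. For their Deep Contractive Drift Calculator, \citet{dcdc} verify it to accuracy $\epsilon$ and confidence $1-\delta$ with $O(\epsilon^{-d-2}\log(1/\epsilon)/\delta^2)$ simulator evaluations in dimension $d$, and they leave lower bounds open. We show that the optimal cost under their assumptions is $\Theta(\epsilon^{-d-2}\log(1/\delta))$, and we find the optimal exponent under a scale of stronger moment assumptions. The lower bounds apply to any method that certifies a Wasserstein convergence rate. We then remove the dimension altogether for non-expansive chains. Testing the drift along simulated trajectories certifies the same rate on the whole state space, at a cost independent of $d$. Moreover, $\tilde O(\epsilon^{-2})$ evaluations, with no dependence on $d$ and no training, give a geometrically decaying bound that is within $\epsilon$ of the bound from every exact solution of the drift inequality. Further lower bounds show how much expansion a dimension-free method can tolerate.
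\end{abstract}

\section{Introduction}
The rate at which a Markov chain approaches equilibrium tells us how long to run a stochastic algorithm and how quickly a queueing system forgets a shock. On a continuous state space, one way to bound this rate in Wasserstein distance is the contractive drift condition (CD) of \citet{cd}, which extends an idea of \citet{steinsaltz}. A CD is an inequality for a Lyapunov function, and it must hold at every state.

\citet{dcdc} made this approach computational. Their Deep Contractive Drift Calculator (DCDC) trains a neural network to satisfy a CD, and their sample complexity theorem turns the network into a rigorous certificate. The theorem evaluates $O(\epsilon^{-2})$ random mappings at each of $\tilde O(\epsilon^{-d})$ test points, so certification is out of reach in high dimension even when training succeeds. They point out that the lower bounds for parametric integration \citep{heinrich} do not settle whether this cost is necessary, because a random mapping carries extra structure. Their later work \citep{fta} gives $L^2$ guarantees for related equations, which do not certify an inequality at every state.

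We answer this question in two parts. For general chains the extra structure does not remove the curse of dimensionality, and we determine the optimal exponent. For non-expansive chains, which include all three examples of \citet{dcdc}, it removes the curse entirely. The reason is geometric. If a mapping contracts near a simulated state and expands nowhere, then it shortens the segment from that state to every other state. Contraction observed along trajectories therefore constrains states that were never visited.

Several lines of work are close to ours. The exponent $d+2$ is familiar from Lipschitz optimization with independent noise \citep{kleinberg,montbrun}. Here the noise can be reused across points, and the target is the true convergence rate, so a different lower bound is needed. For independence samplers, \citet{hu} proves a covering lower bound and gives a dimension-free certificate for the chain restricted to a high-probability core; our certificates concern the unrestricted chain. Coupled simulation is an established way to estimate distances to equilibrium \citep{johnson,biswas,sixta}, and the last step of our algorithm uses it. What we add is a finite-sample guarantee against slow regions that the simulation has not seen. Finally, non-expansion in mean implies non-negative coarse Ricci curvature \citep{ollivier}. See \citet{paulin} for multi-step curvature and \citet{munch} for mixing under non-negative curvature on finite spaces.

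Our contributions are the following.
\begin{itemize}
\item We sharpen the sample complexity theorem of \citet{dcdc}, weaken its assumptions, and prove matching lower bounds (Theorems \ref{upper} and \ref{lower}).
\item For non-expansive chains, we certify the same rate with a number of test points that does not depend on $d$ (Theorem \ref{points}).
\item We show that contraction on average from a single starting point implies global geometric convergence. This gives a dimension-free certificate of polynomial cost (Theorems \ref{average} and \ref{algo}), whose limits we identify (Theorem \ref{limits}).
\end{itemize}

\section{Contractive Drift and Certificates}
Let $\X\subset\R^d$ be compact and convex with diameter $\ell>0$. Let $f_1,f_2,\dots$ be iid copies of a random Lipschitz mapping $f:\X\to\X$, and put $F_n=f_n\circ\dots\circ f_1$ and $X_n=F_n(X_0)$. By compactness and continuity, $X$ has at least one stationary distribution $\pi$. We write $X_\infty\sim\pi$, and $W$ denotes the 1-Wasserstein distance between the laws of its arguments. Define
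\[
Df(x)=\lim_{s\downarrow0}\Lip\big(f|_{B_s(x)\cap\X}\big),\qquad KV(x)=\E\,Df(x)V(f(x)),
\]
where $B_s(x)$ is the closed ball. We assume joint measurability throughout. The chain rule gives $\E DF_n\le K^n\one$, so
\begin{equation}\label{segment}
\E\norm{F_n(x)-F_n(y)}\le\int_{[x,y]}K^n\one,
\end{equation}
where the integral is with respect to length on the segment. The norm is Euclidean by default. All our upper bounds remain true for any norm, and with $Df$ replaced by a measurable majorant.

Call $r\ge0$ a \emph{valid rate} if $\sup_{x,y}W(F_n(x),F_n(y))=O(r^n)$. For $r<1$, this means that $\pi$ is unique and $W(X_n,X_\infty)=O(r^n)$ uniformly in $X_0$. For $0<\inf V\le\sup V<\infty$, put
\[
R=KV/V,\qquad r_V=\sup R,\qquad \rho=\sup V/\inf V.
\]
Since $K^n\one\le\rho r_V^n$, the rate $r_V$ is valid. A \emph{CD} is an inequality $KV\le V-U$ with such a $V$ and $\inf U>0$. It implies $r_V\le1-\inf U/\sup V$, and Theorem 3 of \citet{dcdc} converts it into
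\begin{equation}\label{cdbound}
W(X_n,X_\infty)\le Cr^n,\qquad r=1-\frac{\inf U}{\sup V},\qquad C=\frac{\E\int_{[X_0,X_1]}V}{(1-r)\inf V}.
\end{equation}
We call $1-r$ the \emph{gap} of a rate $r$.

An \emph{evaluation} takes a pair $(i,x)$ and returns $f_i(x)$ and $Df_i(x)$. Algorithms may be randomized and adaptive, and they may evaluate one mapping at many points. They know the constants in the stated assumptions. In the lower bounds, costs are finite worst-case budgets.

\section{Sample Complexity}
For $q\in[1,2]$, consider the moment condition
\begin{equation}\tag{M$_q$}
\E\,\Gamma^q\le H,\qquad \Gamma=1+\Lip(f)^2+\Lip(Df).
\end{equation}
Theorem 5 of \citet{dcdc} assumes (M$_1$) and Lipschitz $V,U$. It bounds $\sup(KV-V+U)$ by an empirical maximum plus $\epsilon$, with probability $1-\delta$. It uses $N=O(1/(\delta\epsilon^2))$ mappings and $M=O(\log(1/\epsilon)/(\delta\epsilon^d))$ points, hence $MN$ evaluations. Define
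\[
\kappa=\max\Big\{2,\ d,\ \frac{d+2q}{2q-1}\Big\}.
\]
In this section only, constants may depend on $d,q,\X,V$ and the assumed bounds.

\subsection{Certificates of optimal cost}
\begin{theorem}\label{upper}
Let $V$ be positive and Lipschitz, and let $\epsilon,\delta\in(0,1/2)$. One can compute $\hat r$ with $P(r_V\le\hat r\le r_V+\epsilon)\ge1-\delta$ from
\begin{enumerate}
\item[(i)] $O(\epsilon^{-d-2}\log(1/\delta))$ evaluations, if $KV$ is Lipschitz and $\sup_x\E Df(x)^2<\infty$, and in particular under \textup{(M$_1$)};
\item[(ii)] $O(\epsilon^{-\kappa}\log^{O(1)}(1/\epsilon)\log(1/\delta))$ evaluations, under \textup{(M$_q$)} with $q>1$.
\end{enumerate}
The same holds with $\sup(KV-V+U)$ in place of $r_V$, for Lipschitz $U$.
\end{theorem}
Part (i) allows $Df$ to be discontinuous. Its proof uses the median elimination method of \citet{evendar}. Part (ii) combines the multilevel method of \citet{heinrich} with robust mean estimation, using a different moment on coarse and on fine scales. For $d\ge2$, raising $q$ from $1$ to $d/(d-1)$ already lowers the exponent from $d+2$ to $d$.

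\subsection{Can another method do better?}
It is conceivable that a drift inequality is hard to verify while the convergence rate is easy to certify by other means. The next result excludes this. It puts no restriction on the method or on the constant in front of $r^n$.

\begin{theorem}\label{lower}
Let $\X$ have non-empty interior, $V\equiv1$, $q\in[1,2]$ and $\delta\le1/8$. Let $H$ be a sufficiently large constant and $\epsilon$ be sufficiently small. Suppose that, for every chain satisfying \textup{(M$_q$)}, an algorithm returns a valid rate $\hat r\le r_V+\epsilon$ with probability at least $1-\delta$. Then it needs $\Omega(\epsilon^{-2}\log(1/\delta))$ mappings, $\Omega(\epsilon^{-d})$ distinct points, and
\[
\Omega\big(\epsilon^{-(d+2q)/(2q-1)}\log(1/\delta)\big)
\]
evaluations.
\end{theorem}
Thus $\kappa$ is the optimal exponent, and under (M$_1$) the optimal cost is $\Theta(\epsilon^{-d-2}\log(1/\delta))$. In that case the costs of mappings and of points multiply, because a rare mapping can slow the chain through its behavior on one small ball.

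\section{Dimension-Free Certificates}
From now on, all implicit constants are absolute.

\subsection{Test points from trajectories}
For a non-expansive chain, it suffices to test the drift where the chain goes.

\begin{theorem}\label{points}
Suppose that $Df\le1$ and $\E|Df(x)-Df(y)|\le\Lambda\norm{x-y}/\ell$ for all $x,y$. Let $V$ be measurable with $\rho<\infty$. Fix $x_0\in\X$ and $\epsilon,\delta,r_0\in(0,1)$, and put
\[
T=\big\lceil\Lambda\rho/\epsilon^2+\log(2\rho)/\epsilon\big\rceil .
\]
Let $\M$ consist of the states $X_0,\dots,X_{T-1}$ of $\lceil2r_0^{-T}\log(1/\delta)\rceil$ independent trajectories from $x_0$, and let $\hat r=\max\{r_0,\max_\M R\}+2\epsilon$. With probability at least $1-\delta$,
\[
K^T\one\le\hat r^{\,T}\quad\text{on all of }\X.
\]
On this event, if $\hat r<1$, then $W(X_n,X_\infty)\le\ell\,\hat r^{\,n-T}$ for all $n$ and all $X_0$.
\end{theorem}
By Hoeffding's inequality, $O(\rho^2\epsilon^{-2}\log(2|\M|/\delta))$ fresh mappings estimate $R$ on $\M$ to within $\epsilon$. Taking $r_0=\epsilon$, we obtain a valid rate at most $r_V+O(\epsilon)$, as in \citet{dcdc}, at a cost independent of $d$. The cost is exponential in $T$, however. If $r_V\le1-\gamma$ with $\gamma\le1/2$, then $r_0=1-\gamma$ and $\epsilon=\gamma/8$ certify the gap $\gamma/2$ at cost $e^{O(\Lambda\rho/\gamma)}\,\mathrm{poly}(\rho,1/\gamma,\log(1/\delta))$.

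\subsection{Convergence bounds at polynomial cost}
We now dispense with $V$ and allow some expansion. Let $a(x)=1-\E Df(x)$ be the mean contraction at $x$. For constants $\eta\ge0$ and $\Lambda>0$, assume that for all $x,y$,
\begin{equation}\tag{N$_\eta$}
-\eta\le a(x)\le\Lambda,\qquad |a(x)-a(y)|\le\Lambda\norm{x-y}/\ell,\qquad \mathrm{Var}\,Df(x)\le\Lambda.
\end{equation}
A chain with $Df\le1$ that satisfies (M$_1$) also satisfies (N$_0$), with $\Lambda=\max\{1,\ell\,\E\Lip(Df)\}$.

\begin{theorem}\label{average}
Assume \textup{(N$_\eta$)}, and let $T$ be a positive integer with $\eta T\le1/2$. If
\begin{equation}\label{criterion}
\E\sum_{k=0}^{T-1}a_+(X_k)^2\ge100\Lambda
\end{equation}
for one initial distribution, then for all $x,y\in\X$ and $n\ge0$,
\begin{equation}\label{global}
\E\norm{F_n(x)-F_n(y)}\le5\ell e^{-n/T}.
\end{equation}
In particular, $\pi$ is unique and $W(X_n,X_\infty)\le5\ell e^{-n/T}$ for every initial distribution.
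\end{theorem}
Algorithm \ref{alg} tests \eqref{criterion} by simulation. It then uses \eqref{global} to choose a burn-in time and refines the bound by coupled simulation.

\begin{algorithm}[ht]
\caption{Trajectory certificate}\label{alg}
\begin{algorithmic}
\Require Starting point $x_0$, constants $\eta,\Lambda$, accuracy $\epsilon\in(0,\ell]$, failure probability $\delta\in(0,1)$
\For{$j=1,2,\dots$ as long as $\eta2^j\le1/2$}
\State set $T=2^j$ and simulate $\lceil8\log(4j^2/\delta)\rceil$ independent trajectories of length $T$ from $x_0$
\State compute $S=\sum_{k=1}^T(1-Df_k(X_{k-1}))$ on each
\State if at least half of them have $S\ge22\sqrt{\Lambda T}$, accept $T$ and leave the loop
\EndFor
\State if no $T$ was accepted, stop without a certificate
\State set $n_0=\lceil T\log(20\ell/\epsilon)\rceil$ and $N=\lceil8(\ell/\epsilon)^2\log(8n_0/\delta)\rceil$
\State simulate $N$ copies of $\big(\norm{F_n(x_0)-F_n(F'_{n_0}(x_0))}\big)_{n<n_0}$, with $F'$ an independent copy of $F$
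\State return $\hat w(n)=\epsilon/2+\text{(sample mean at time $n$)}$ for $n<n_0$, and $\hat w(n)=5\ell e^{-n/T}$ for $n\ge n_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{algo}
Assume \textup{(N$_\eta$)} and $X_0=x_0$. Fix a stationary distribution $\pi$ and put $\gamma=\int a\,d\pi$. With probability at least $1-\delta$, the following statements all hold.
\begin{enumerate}
\item[(i)] If Algorithm \ref{alg} accepts $T$, then \eqref{global} holds and $W(X_n,X_\infty)\le\hat w(n)$ for all $n$.
\item[(ii)] In that case, $\hat w(n)\le Cr^n+\epsilon$ for all $n$ and for the bound \eqref{cdbound} of every CD.
\item[(iii)] If $\gamma>0$ and $\eta\le2^{-22}\gamma^2/\Lambda$, then it accepts some $T\le2^{21}\Lambda/\gamma^2$ and uses
$\tilde O\big(\Lambda\ell^2/(\gamma^2\epsilon^2)\big)$ evaluations in total.
\end{enumerate}
If $Df\le1$, then $\gamma\ge\inf U/\sup V$ for every CD.
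\end{theorem}
Here $\tilde O$ hides logarithms of $\Lambda/\gamma^2$, $\ell/\epsilon$ and $1/\delta$. So, for a chain with $Df\le1$ satisfying (N$_0$), Algorithm \ref{alg} succeeds whenever a CD exists. Up to an additive $\epsilon$, it matches what DCDC would report after perfect training and perfect verification. Below the level $\epsilon$, its bound continues to decay with a gap of order at least $\gamma^2/\Lambda$.

\subsection{Why does $\gamma^2/\Lambda$ appear?}
The quantity $\gamma^2/\Lambda$ limits both the expansion allowed in Theorem \ref{algo} and the gap that it certifies. Both limits are unavoidable in high dimension.

\begin{theorem}\label{limits}
Let $\X$ be the Euclidean unit ball and $0<\gamma\le\min\{1/2,\Lambda/32\}$. Consider an algorithm with a budget of $1\le Q\le\frac14\exp(8d\gamma^2/\Lambda^2)$ evaluations. Suppose that its output $\hat r$ is valid with probability at least $7/8$ for each chain in a class $\mathcal C$. Then there is a chain in $\mathcal C$ with $Df\le1-\gamma$ on which, with probability at least $1/2$,
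\begin{enumerate}
\item[(i)] $\hat r\ge1$, if $\mathcal C$ is given by \textup{(N$_\eta$)} with $\eta\ge12\gamma^2/\Lambda$;
\item[(ii)] $1-\hat r\le12\gamma^2/\Lambda$, if $\mathcal C$ is given by \textup{(N$_0$)};
\item[(iii)] $1-\hat r\le25(\gamma^2/\Lambda)\log(16Q\Lambda/\gamma^2)$, if $\mathcal C$ is given by \textup{(N$_0$)}, $Df\le1$ and $\Lip(Df)\le\Lambda/\ell$.
\end{enumerate}
\end{theorem}
By (i) and Theorem \ref{algo}, the cost of certifying any geometric rate changes from dimension-free to exponential in $d$ when $\eta$ is of order $\gamma^2/\Lambda$. By (ii), the gap in Theorem \ref{algo} is optimal up to a constant. By (iii), when $d\ge(\Lambda/\gamma)^3$, certifying the gap $\gamma/2$ costs $e^{\Omega(\Lambda/\gamma)}$ up to polynomial factors. This matches Theorem \ref{points} with $V\equiv1$.

\section{Examples}
\subsection{SGD with convex losses}
Let $f(x)$ be the projection of $x-\alpha\nabla h(x)$ onto $\X$. Suppose that the random loss $h$ has an $L$-Lipschitz Hessian with $0\preceq\nabla^2h\preceq\beta I$, and that $\alpha\le1/\beta$. This covers the mini-batch logistic regression of \citet{dcdc}. With the majorant $1-\alpha\lambda_{\min}(\nabla^2h(x))$ of $Df(x)$, Theorems \ref{points}--\ref{algo} apply with $\eta=0$ and $\Lambda=\alpha\max\{\beta,L\ell\}$. If $\mu=\E\lambda_{\min}(\nabla^2h(X_\infty))>0$, with $h$ independent of $X_\infty$, then Algorithm \ref{alg} certifies \eqref{global} with
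\[
T=O\big(\max\{\beta,L\ell\}/(\alpha\mu^2)\big).
\]
It does not need to know $\mu$, and the losses may be flat on parts of $\X$.

\subsection{Reflected chains}
For the regulated random walk and the tandem fluid network of \citet{dcdc}, $Df$ is discontinuous, so (M$_1$) fails and their sample complexity theorem does not apply. The walk clips $x+Z$ to $[-1/2,1/2]$, with $Z$ uniform on $[-1/3,1/3]$. It has $Df(x)\le I(|x+Z|\le1/2)$.

For the tandem network, use the $\ell_1$ norm. On each linear piece of the mapping, the Jacobian has non-negative entries and column sums at most one. The mapping is locally constant when the network empties before the next arrival. Hence $Df(x)\le I(\tau\le(x_1+x_2)/r_2)$, where $r_2$ is the second processing rate and the interarrival time $\tau$ has a bounded density.

Both majorants are Lipschitz in mean, so Theorem \ref{upper}(i) and Theorems \ref{points}--\ref{algo} cover both chains.

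\section{Conclusions}
Certifying a convergence rate takes $\epsilon^{-\kappa}$ evaluations in general, up to logarithmic factors, while non-expansion makes the cost independent of the dimension. Non-expansion has to be known from the model, since Theorem \ref{limits} shows that it cannot be checked cheaply. We have not optimized the absolute constants or the logarithms in Theorem \ref{upper}(ii). We also do not know the best dimension-free cost in Theorem \ref{points} when $\epsilon$ is much smaller than the gap.

\begin{thebibliography}{99}\small
\bibitem[Ball(1997)]{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem[Biswas et al.(2019)]{biswas} N. Biswas, P. Jacob and P. Vanetti. Estimating convergence of Markov chains with $L$-lag couplings. \emph{NeurIPS}, 2019.
\bibitem[Bubeck et al.(2013)]{bubeck} S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inf. Theory}, 2013.
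\bibitem[de Montbrun and Gerchinovitz(2023)]{montbrun} \'E. de Montbrun and S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. arXiv:2308.00978.
\bibitem[Diaconis and Freedman(1999)]{diaconis} P. Diaconis and D. Freedman. Iterated random functions. \emph{SIAM Review}, 1999.
\bibitem[Even-Dar et al.(2006)]{evendar} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem[Heinrich and Sindambiwe(1999)]{heinrich} S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. \emph{J. Complexity}, 1999.
\bibitem[Hu(2026)]{hu} J. Hu. Self-certifying transport MCMC via dual spectral-gap certificates. arXiv:2605.30722.
\bibitem[Johnson(1996)]{johnson} V. Johnson. Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths. \emph{JASA}, 1996.
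\bibitem[Kleinberg et al.(2008)]{kleinberg} R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. \emph{STOC}, 2008.
\bibitem[M\"unch and Salez(2022)]{munch} F. M\"unch and J. Salez. Mixing time and expansion of non-negatively curved Markov chains. arXiv:2206.08294.
\bibitem[Ollivier(2009)]{ollivier} Y. Ollivier. Ricci curvature of Markov chains on metric spaces. \emph{J. Funct. Anal.}, 2009.
\bibitem[Paulin(2014)]{paulin} D. Paulin. Mixing and concentration by Ricci curvature. arXiv:1404.2802.
\bibitem[Qu et al.(2023)]{cd} Y. Qu, J. Blanchet and P. Glynn. Computable bounds on convergence of Markov chains in Wasserstein distance via contractive drift. arXiv:2308.10341.
\bibitem[Qu et al.(2024)]{dcdc} Y. Qu, J. Blanchet and P. Glynn. Deep learning for computing convergence rates of Markov chains. arXiv:2405.20435.
\bibitem[Qu et al.(2025)]{fta} Y. Qu, J. Blanchet and P. Glynn. Deep learning for Markov chains: Lyapunov functions, Poisson's equation, and stationary distributions. arXiv:2508.16737.
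\bibitem[Sixta and Rosenthal(2026)]{sixta} S. Sixta and J. Rosenthal. Common random number simulation as the optimal coordinatewise coupling for iterated random functions. arXiv:2611.01787.
\bibitem[Steinsaltz(1999)]{steinsaltz} D. Steinsaltz. Locally contractive iterated function systems. \emph{Ann. Probab.}, 1999.
\bibitem[Tsybakov(2009)]{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{upper}]
We use the median-of-means estimator \citep[Lemma 2]{bubeck}. If $\E|\xi|^s\le v$ with $s\in(1,2]$, it estimates $\E\xi$ to within $t$, with failure probability $\delta'\le1/2$, from
\begin{equation}\label{mom}
O\big((1+(v/t^s)^{1/(s-1)})\log(1/\delta')\big)
\end{equation}
iid copies of $\xi$. Put $G(x)=Df(x)V(f(x))/V(x)$, so that $R=\E G$. The product rule gives $|G|\le c\,\Gamma^{1/2}$ and $\Lip(G)\le c\,\Gamma$ for a constant $c$. Hence (M$_1$) implies the assumptions of (i), and $R$ is Lipschitz in both parts.

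(i) Take a net of $M=O(\epsilon^{-d})$ points on which $\max R\ge r_V-\epsilon/4$. In round $j=1,2,\dots$, estimate $R$ at every remaining point from fresh samples, with tolerance $t_j=(\epsilon/24)(3/4)^j$ and failure probability $\delta_j=2^{-j}\delta/6$. Keep the half with the highest estimates, rounding up, and stop when one point remains.

Suppose that in round $j$ the estimate at the best remaining point is accurate and fewer than half of all estimates are inaccurate. Then some retained point has an accurate estimate, so the maximum of $R$ drops by at most $2t_j$. By Markov's inequality, this supposition fails with probability at most $3\delta_j$. Since $\sum2t_j=\epsilon/4$ and $\sum3\delta_j=\delta/2$, the last point has $R\ge r_V-\epsilon/2$ with probability at least $1-\delta/2$. Estimate $R$ there with tolerance $\epsilon/4$ and failure probability $\delta/2$, and add $3\epsilon/4$ to get $\hat r$. By \eqref{mom} with $s=2$, the cost is of order
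\[
\sum_{j\ge1}M2^{-j}(16/9)^j\epsilon^{-2}(j+\log(1/\delta))=O(M\epsilon^{-2}\log(1/\delta)).
\]

(ii) For $0\le j\le J$, take $2^{-j}\ell$-nets $\M_j$ of size $O(2^{jd})$, with $\M_0$ a single point. Choose $J$ with $2^{-J}$ of order $\epsilon$ and $\max_{\M_J}R\ge r_V-\epsilon/4$. For $j\ge1$ and $x\in\M_j$, let $x'$ be a nearest point of $\M_{j-1}$. Estimate $R$ on $\M_0$, and every increment $R(x)-R(x')$, with tolerance $\epsilon/(4J+4)$ and failure probability $\delta/\sum_j|\M_j|$. Summing increments gives $R$ on $\M_J$ to within $\epsilon/4$. Return the largest estimate plus $\epsilon/2$.

At scale $h=2^{-j}$, the variable $\xi=G(x)-G(x')$ costs two evaluations and satisfies $|\xi|=O(\min\{\Gamma^{1/2},h\Gamma\})$. Since $\min\{\Gamma,h^2\Gamma^2\}\le\Gamma^{2-q}(h^2\Gamma^2)^{q-1}=h^{2q-2}\Gamma^q$, we have
\[
\E\xi^2=O(h^{2q-2}),\qquad \E|\xi|^q=O(h^q).
\]
By \eqref{mom}, up to the stated logarithmic factors, this scale costs
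\[
h^{-d}+h^{-d}\min\big\{h^{2q-2}\epsilon^{-2},\ (h/\epsilon)^{q/(q-1)}\big\}.
\]
Use the first entry of the minimum for $h\ge h_*=\epsilon^{1/(2q-1)}$ and the second for $h<h_*$. On each range the resulting bound is a power of $h$, so it is largest at an endpoint. At $h=1$, $h=h_*$ and $h=2^{-J}$, its orders are $\epsilon^{-2}$, $h_*^{-d-2q}$ and $\epsilon^{-d}$. Summing over the $O(\log(1/\epsilon))$ scales proves (ii).

For the last assertion, use $Df(x)V(f(x))-V(x)+U(x)$ in place of $G(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The base chain.} Dilating $\X$ only changes the required value of $H$. So assume that its interior contains disjoint balls $B_3(o)$ and $B_3(o')$. Define
\[
\phi(x)=x\quad(\norm x\le1),\qquad \phi(x)=\frac{(3-\norm x)_+^2}{4}\,\frac{x}{\norm x}\quad(\norm x>1).
\]
Then $\norm\phi\le1$. Comparing radial and tangential derivatives gives $D\phi(x)=\min\{1,(3-\norm x)_+/2\}$, which is Lipschitz. The base chain uses the mappings
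\[
g(x)=o+\phi(x-o),\qquad g'(x)=o'+\tfrac12\phi(x-o'),\qquad g''(x)=o
\]
with probabilities $1/4$, $1/2$, $1/4$. It has $r_V=\sup\E Df=1/4$. Hence the event $E=\{\hat r\le1/4+\epsilon\}$ has probability at least $1-\delta$ under the base chain.

\emph{Number of mappings.} Change the probabilities to $1/4+2\epsilon$, $1/2$, $1/4-2\epsilon$. The points $o$ and $o+e_1$ are fixed by $g$ and merged by $g'$ and $g''$. The means of $F_n(o)$ and $F_n(o+e_1)$ therefore differ by $(1/4+2\epsilon)^ne_1$, so $E$ has probability at most $\delta$ under the new chain. The relative entropy per mapping is $-\frac14\log(1-64\epsilon^2)$. The Bretagnolle--Huber inequality $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ \citep[Chapter 2]{tsybakov} shows that $\Omega(\epsilon^{-2}\log(1/\delta))$ mappings are needed, even if they are revealed completely.

\emph{Hidden perturbations.} We use two choices of parameters:
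\[
\text{(a) } A=16\epsilon,\ \ p=1,\ \ \sigma=\epsilon;\qquad
\text{(b) } A=\epsilon^{-1/(2q-1)},\ \ p=16A^{-2q},\ \ \sigma=1/(4A).
\]
For small $\epsilon$, both satisfy
\begin{equation}\label{param}
pA=16\epsilon,\qquad (1+A)\sigma\le1/2,\qquad p(1+A)\log_2(1+A)\le1/2.
\end{equation}
Choose $m=\Omega(\sigma^{-d})$ points $z\in B_{1/2}(o)$ such that the balls $B_\sigma(z)$ are disjoint. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put
\[
g_z(x)=g(x)+A\psi(\norm{x-z}/\sigma)(x-z),\qquad g''_z(x)=z+\tfrac\sigma2\phi(x-o').
\]
By \eqref{param}, both take values in $B_1(o)$. Let $Q$ be the evaluation budget and $\tau=1/(2Q)$. The chain $P_z$ is obtained from the base chain by independently replacing each $g$ by $g_z$ with probability $p$, and each $g''$ by $g_z''$ with probability $\tau$.

The mapping $g$ is the identity near $B_\sigma(z)$. Hence $\Lip(g_z)=O(1+A)$ and $\Lip(Dg_z)=O(1+A/\sigma)$, while $\Gamma=O(1)$ for the other mappings. In both cases $p((1+A)^2+A/\sigma)^q=O(1)$. So $P_z$ satisfies (M$_q$) with a constant $H$ that does not depend on $\epsilon$ or $Q$.

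\emph{The true rate of $P_z$.} Run two copies with the same mappings from $o'$ and $o'+e_1$. Until they merge, the pair has one of two forms.
\begin{itemize}
\item $(o',o'+te_1)$ with $0<t\le1$. Here $g'$ halves $t$, the mapping $g''_z$ sends the pair to $(z,z+\frac{\sigma t}2e_1)$, and the other mappings merge it.
\item $(z,z+te_1)$ with $0<t\le1/2$. Here $g$ fixes the pair, $g_z$ changes $t$ to $t(1+A\psi(t/\sigma))\le1/2$, and the other mappings merge it.
\end{itemize}
The difference at time $n$ is therefore $t_ne_1$ with $t_n\ge0$, and the Wasserstein distance between the copies is at least $\E t_n$.

Consider the sequences made of $k$ copies of $g'$, then $g_z''$, then $k$ mappings from $\{g,g_z\}$. They have total probability $8^{-k}\tau/4$. Conditionally, the number $J$ of copies of $g_z$ is $\mathrm{Bin}(k,p)$. If $(1+A)^J\le2^k$, then $t\le\sigma/2$ throughout the last $k$ steps, and $t_{2k+1}=\frac\sigma22^{-k}(1+A)^J$. Let $\tilde J\sim\mathrm{Bin}(k,p(1+A)/(1+pA))$. Exponential tilting, Markov's inequality and \eqref{param} give
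\[
\E t_{2k+1}\ge\frac{\tau\sigma}{8}\,16^{-k}(1+pA)^k\,P\big(\tilde J\log_2(1+A)\le k\big)\ge\frac{\tau\sigma}{16}\Big(\frac{1+16\epsilon}{16}\Big)^k.
\]
Every valid rate of $P_z$ is thus at least $\frac14\sqrt{1+16\epsilon}>\frac14+\epsilon$. Hence $P_z(E)\le\delta$.

\emph{Points and evaluations.} Couple the runs on the base chain and on $P_z$ through the replacements above, with the same internal randomness. Let $n_z$ count the evaluations in $B_\sigma(z)$ during the base run. Given the base run, the two runs coincide with probability at least $(1-\tau)^Q(1-p)^{n_z}\ge\frac12(1-p)^{n_z}$, where $0^0=1$.

In case (a), suppose that at most $m/4$ distinct points are used. Then $P(n_z>0)\le1/4$ for some $z$. So $P(E,n_z=0)\ge1/2$ and $P_z(E)\ge1/4>\delta$, a contradiction.

In case (b), choose $z$ with $\E n_z\le Q/m$. Then $P(E,n_z\le4Q/m)\ge1/2$. Since $p\le1/2$,
\[
\delta\ge P_z(E)\ge\tfrac14(1-p)^{4Q/m}\ge\tfrac14e^{-8pQ/m}.
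\]
Therefore $Q\ge\frac{m}{8p}\log\frac1{4\delta}=\Omega(A^{d+2q}\log(1/\delta))$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{points}]
Put $\lambda=\Lambda\rho/(\epsilon\ell)$. Given $x,y$ at distance $\Delta$, let $z_s$ be the point of $[y,x]$ at distance $\min\{s,\Delta\}$ from $y$. Define
\[
\tilde Df(x,y)=\int_0^\infty\lambda e^{-\lambda s}Df(z_s)\,ds.
\]
Then $\E|\tilde Df(x,y)-Df(y)|\le\Lambda/(\lambda\ell)=\epsilon/\rho$, so
\begin{equation}\label{near}
\E\,\tilde Df(x,y)V(f(y))\le(R(y)+\epsilon)V(y).
\end{equation}
Let $h(s)=1-Df(z_s)\in[0,1]$ and $I(s)=\int_0^sh\le s$. We have
\[
1-Df(x)e^{-\lambda I(\Delta)}=\int_0^\Delta\lambda h(s)e^{-\lambda I(s)}ds+h(\Delta)e^{-\lambda I(\Delta)}\ge\int_0^\infty\lambda e^{-\lambda s}h(s)\,ds=1-\tilde Df(x,y).
\]
Since $\norm{f(x)-f(y)}\le\Delta-I(\Delta)$, this gives the pathwise inequality
\begin{equation}\label{transfer}
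Df(x)\le e^{\lambda(\norm{x-y}-\norm{f(x)-f(y)})}\,\tilde Df(x,y).
\end{equation}
Fix any $x\in\X$, and let $X_k=F_k(x)$ and $Y_k=F_k(x_0)$. The exponents in \eqref{transfer} telescope, so
\[
\prod_{k=1}^TDf_k(X_{k-1})\le\min\Big\{1,\ e^{\lambda\ell}\prod_{k=1}^T\tilde Df_k(X_{k-1},Y_{k-1})\Big\}.
\]
Let $R^*=\max_{k<T}R(Y_k)$ and $r>0$. Use the first bound on $\{R^*>r\}$ and the second on its complement. By successive conditioning, \eqref{near} gives
\[
\E\Big[V(Y_T)\prod_{k=1}^T\tilde Df_k(X_{k-1},Y_{k-1})\one_{\{R(Y_{k-1})\le r\}}\Big]\le(r+\epsilon)^TV(x_0).
\]
Hence
\begin{equation}\label{split}
K^T\one(x)\le P(R^*>r)+\rho e^{\Lambda\rho/\epsilon}(r+\epsilon)^T.
\end{equation}

Let $r_*$ be the least $r\ge r_0$ with $P(R^*>r)\le r_0^T/2$. It does not depend on $x$. We claim that $K^T\one\le(r_*+2\epsilon)^T$. This is trivial if $r_*+2\epsilon\ge1$. Otherwise $r_*+\epsilon\le e^{-\epsilon}(r_*+2\epsilon)$, and by the choice of $T$ each term of \eqref{split} at $r=r_*$ is at most $(r_*+2\epsilon)^T/2$.

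It remains to show that $\hat r\ge r_*+2\epsilon$ with probability at least $1-\delta$. This is certain if $r_*=r_0$. If $r_*>r_0$, then $P(R^*\ge r_*)\ge r_0^T/2$, so all the simulated trajectories have $R^*<r_*$ with probability at most $\delta$. Finally, if $\hat r<1$, then $K\one\le\one$ gives $K^n\one\le\hat r^{\,T\lfloor n/T\rfloor}\le\hat r^{\,n-T}$, and we apply \eqref{segment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{average}]
Put $b=a_+^2/(2\Lambda)$. Since $a_+\le\min\{1,\Lambda\}$, we have $0\le b\le1/2$. For $x,y$ at distance $\Delta$, \eqref{segment} gives
\begin{equation}\label{onestep}
\E\norm{f(x)-f(y)}\le(1+\eta)\Delta-\int_{[x,y]}a_+.
\end{equation}
We bound the integral from below in two ways:
\begin{equation}\label{twoways}
\int_{[x,y]}a_+\ge\ell\,|b(x)-b(y)|,\qquad\int_{[x,y]}a_+\ge\Delta\,b(x).
\end{equation}
The first holds because the derivative of $b$ along the segment is at most $a_+/\ell$ in absolute value. For the second, at distance $s$ from $x$ we have $a_+\ge(a_+(x)-\Lambda s/\ell)_+$. This function of $s$ is non-increasing and vanishes at $s=\ell$. Its average over $[0,\Delta]$ is therefore at least its average over $[0,\ell]$, which is $b(x)$.

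Let $\Delta_k=\norm{F_k(x)-F_k(y)}\le\ell$. Insert the first bound of \eqref{twoways} into \eqref{onestep} and sum over time. The terms $\E\Delta_k$ telescope, leaving
\begin{equation}\label{osc}
\sum_{k<T}\E\,|b(F_k(x))-b(F_k(y))|\le1+\eta T\le3/2.
\end{equation}
Let $m(x)=\E_x\sum_{k<T}b(X_k)$ and $\bar m=\sup m$. By \eqref{criterion}, $\bar m\ge50$. By \eqref{osc}, $m(x)\ge\bar m-3/2$ for every $x$.

Write $b_k=b(X_k)$ and $\Pi_n=\prod_{k<n}(1-b_k)$, with $X_k=F_k(x)$. From $\Pi_j+\sum_{k<j}b_k\Pi_k=1$ we get
\[
\sum_{j<T}b_j=\sum_{k<T}b_k\Pi_k\Big(1+\sum_{k<j<T}b_j\Big).
\]
The Markov property now gives $m(x)\le(1-\E_x\Pi_T)(1+\bar m)$. Therefore
\[
\E_x\Pi_T\le\frac{5/2}{1+\bar m}\le\frac{5}{102}<e^{-3}
\]
for every $x$, and so $\E_x\Pi_n\le e^{-3\lfloor n/T\rfloor}$.

By the second bound of \eqref{twoways}, the conditional mean of $\Delta_{k+1}$ given $f_1,\dots,f_k$ is at most $(1+\eta-b_k)\Delta_k\le(1+2\eta)(1-b_k)\Delta_k$. Hence $\E[\Delta_n/\Pi_n]\le\ell e^{2\eta n}$. By the Cauchy--Schwarz inequality,
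\[
\E\Delta_n\le\sqrt\ell\,\E\sqrt{\Delta_n}\le\sqrt{\ell\,\E[\Delta_n/\Pi_n]\,\E\Pi_n}\le\ell e^{n/(2T)-(3/2)\lfloor n/T\rfloor}\le5\ell e^{-n/T}.
\]
Integrating $x$ against the initial distribution and $y$ against $\pi$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{algo}]
Write $S=\sum_{k<T}a(X_k)+\xi$. Here $\xi$ is a sum of martingale differences, so $\E\xi^2\le\Lambda T$.

(i) Suppose that \eqref{criterion} fails for $T=2^j$ and $X_0=x_0$. By the Cauchy--Schwarz inequality, $\E(\sum_{k<T}a_+(X_k))^2\le100\Lambda T$. So $\E S_+^2\le121\Lambda T$ and $P(S\ge22\sqrt{\Lambda T})\le1/4$. By Hoeffding's inequality, this $T$ is accepted with probability at most $\delta/(4j^2)$. These probabilities sum to less than $\delta/2$. Outside this event, an accepted $T$ satisfies \eqref{criterion}, and hence \eqref{global}.

Condition on such a $T$. Let $Y\sim\pi$ be independent of $F$ and $F'$, and put
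\[
w(n)=\E\norm{F_n(x_0)-F_n(Y)},\qquad w_m(n)=\E\norm{F_n(x_0)-F_n(F'_m(x_0))}.
\]
Then $W(X_n,X_\infty)\le w(n)$. Since $F'_m(Y)\sim\pi$, \eqref{global} gives $|w_m(n)-w(n)|\le5\ell e^{-(n+m)/T}$, which is at most $\epsilon/4$ for $m=n_0$. By Hoeffding's inequality, the $n_0$ sample means are all within $\epsilon/4$ of their expectations $w_{n_0}(n)$, except with probability $\delta/4$. For $n\ge n_0$, we have $w(n)\le\hat w(n)\le\epsilon/4$. Thus
\begin{equation}\label{sandwich}
w(n)\le\hat w(n)\le w(n)+\epsilon\quad\text{for all }n.
\end{equation}

(ii) We use backward iteration, as in \citet{diaconis} and \citet{cd}. With $\bar F_k=f_1\circ\dots\circ f_k$, the triangle inequality and \eqref{segment} give
\[
w_m(n)=\E\norm{\bar F_n(x_0)-\bar F_{n+m}(x_0)}\le\sum_{k\ge n}\E\norm{\bar F_k(x_0)-\bar F_k(f_{k+1}(x_0))}\le\sum_{k\ge n}\E\int_{[x_0,X_1]}K^k\one.
\]
Any CD gives $K^k\one\le r^kV/\inf V$, so the right side is at most $Cr^n$. Let $m\to\infty$ and use \eqref{sandwich}.

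(iii) Note that $\gamma\le\min\{1,\Lambda\}$. Let $T$ be the least power of two with $T\ge2^{20}\Lambda/\gamma^2$. Then $T\le2^{21}\Lambda/\gamma^2$ and $\eta T\le1/2$. Put $\varphi=(a-\gamma/2)_+\in[0,1]$ and $\Phi=\sum_{k<T}\varphi(X_k)$, so that $\mu=\E_\pi\Phi\ge T\gamma/2$.

As a function of $a_+^2$, $\varphi$ is $(1/\gamma)$-Lipschitz. Inequality \eqref{osc}, whose proof did not use \eqref{criterion}, therefore gives $|\E_x\Phi-\mu|\le h$ for all $x$, where $h=3\Lambda/\gamma\ge3$. Apply the strong Markov property just after the partial sums of $\Phi$ first exceed $\mu/16$. This gives
\[
\mu-h\le\E_{x_0}\Phi\le\mu/16+P(\Phi>\mu/16)(1+\mu+h).
\]
Since $\mu\ge48h$, we get $P(\Phi>\mu/16)\ge7/8$. Also $\mu/16\ge32\sqrt{\Lambda T}\ge32$, $\sum_{k<T}a(X_k)\ge\Phi-\eta T$, and $P(|\xi|>3\sqrt{\Lambda T})\le1/9$. Hence
\[
P(S\ge22\sqrt{\Lambda T})\ge7/8-1/9>3/4.
\]
By Hoeffding's inequality, the loop ends by this $T$ except with probability $\delta/4$. The loop then costs $O(T\log(\log(T)/\delta))$ evaluations, and the last step costs at most $3n_0N$. The three failure probabilities sum to at most $\delta$.

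Finally, suppose that $Df\le1$ and $KV\le V-U$. By stationarity,
\[
\inf U\le\int(V-KV)\,d\pi=\E\big[(1-Df(Y))V(f(Y))\big]\le\gamma\sup V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
Here $\ell=2$. Put $u=4\gamma/\Lambda\le1/8$ and $p=12\gamma^2/\Lambda\le\gamma$. Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(t)=\min\{1,(t-u)_+/u\}$. It vanishes for $t\le u$ and equals $t-3u/2$ for $t\ge2u$. Put $s_*=\gamma/\chi(1)$, so that $\gamma\le s_*\le\gamma(1+3u)=\gamma+p$. For a unit vector $v$ and $0\le s\le s_*$, define
\[
g_s(x)=(1-\gamma)x+s\chi(\langle x,v\rangle)v.
\]
By convexity, $0\le s\chi(t)\le\gamma t_+$ on $[-1,1]$, so $g_s$ maps $\X$ into itself. Moreover, $Dg_s(x)=1-\gamma+s\chi'(\langle x,v\rangle)$. This lies in $[1-\gamma,1+p]$ and has Lipschitz constant $s/u\le\Lambda/2$. In each case we give a base chain with $Df\le1-\gamma$ and a perturbed chain, both in $\mathcal C$.

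(i) The base chain uses $g_0$, and the perturbed chain uses $g_{s_*}$. Both satisfy (N$_\eta$) for $\eta\ge p$. Since $g_{s_*}$ fixes $0$ and $v$, every valid rate of the perturbed chain is at least $1$.

(ii) Modify both chains in (i) by using the constant mapping $0$ with probability $p$. Then $\E Df\le(1-p)(1+p)\le1$, $a\le\gamma+p\le\Lambda$ and $\mathrm{Var}\,Df\le4p\le\Lambda$, so (N$_0$) holds. The perturbed chain has $W(F_n(v),F_n(0))=(1-p)^n$. Its valid rates are therefore at least $1-p$.

(iii) The base chain uses $g_0$. The perturbed chain uses the jump $x\mapsto(x+v)/2$ with probability $\tau=\gamma^2/(8Q\Lambda)$, and $g_\gamma$ otherwise. It has $Df\le1$, $a\le\gamma+\tau\le\Lambda$ and $\mathrm{Var}\,Df\le\tau\le\Lambda$, so it lies in $\mathcal C$. Both of its mappings preserve the segment $[0,v]$ and are increasing on it. Hence $W(F_n(v),F_n(0))\ge\E\langle F_n(v)-F_n(0),v\rangle$, and the inner product is non-negative.

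A jump halves the distance between the two copies and leaves both in $[v/2,v]$. On $[v/4,v]$, the mapping $g_\gamma$ is the translation by $-(6\gamma^2/\Lambda)v$. So the next $k=\lfloor\Lambda/(24\gamma^2)\rfloor$ applications of $g_\gamma$ preserve the distance. Repeating this cycle of length $k+1$ shows that every valid rate is at least
\[
(1-\tau)(\tau/2)^{1/(k+1)}\ge1-\tau-\frac{24\gamma^2}{\Lambda}\log\frac2\tau\ge1-\frac{25\gamma^2}{\Lambda}\log\frac{16Q\Lambda}{\gamma^2}.
\]

In all three cases, draw $v$ uniformly from the sphere, independently of the run on the base chain, and couple the two runs. For $\norm x\le1$, the spherical cap bound gives $P(\langle x,v\rangle\ge u)\le e^{-du^2/2}$ \citep[Lemma 2.2]{ball}. The runs coincide unless the base run evaluates a point with $\langle x,v\rangle\ge u$, or, in case (iii), a mapping that is replaced by a jump. These events have probabilities at most $Qe^{-du^2/2}\le1/4$ and $Q\tau\le1/8$. So, with probability at least $7/8-1/4-1/8=1/2$, the output on the base chain is a valid rate of the perturbed chain. The bounds above do not depend on $v$, and the theorem follows.
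\end{proof}

\end{document}
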